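# A Re-Entrant Phase Transition in Subspace-Sparse Recovery by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a dictionary in $\mathbb R^D$ made of $s$ random inliers from a $d$-dimensional subspace and $m$ random outliers. A representation of a signal in the subspace is *subspace-sparse* if all its nonzero coefficients belong to inliers. You and Vidal proved that Basis Pursuit (BP) and Orthogonal Matching Pursuit (OMP) return such a representation for every signal when $d<\sqrt{D/2}$ and the sampling is dense. We determine, up to absolute constants and for all $D^3\le s\le m$, the largest $d$ for which each algorithm does so. When $m/s$ is fixed, this critical dimension has order $D$ for BP. For OMP it has order
$$\min\Big\{D,\ \sqrt{D\log s}+D\sqrt{\frac{\log\log s}{\log s}}\Big\}.$$
The latter is not monotone in $s$, and its minimum has order $D^{3/4}(\log D)^{1/4}$. Thus, as samples are added, OMP can succeed, then fail, then succeed again, while BP succeeds throughout. The new transition occurs when a signal can make OMP select enough outliers to nearly span one direction of the subspace.

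## I. Introduction

Sparse representation is a standard tool for deciding which of several subspaces contains a data point [3], [4]. One writes the point as $b=Ax$ in a dictionary of samples, computes $x$ by BP or OMP, and reads the answer from the support of $x$. Samples from one subspace are linearly dependent, so the usual guarantees based on incoherence or restricted isometry do not apply.

You and Vidal [1] gave two geometric conditions for this setting, the principal and dual recovery conditions (PRC and DRC). Either one ensures that both algorithms succeed on every signal in the subspace. For random dictionaries they verified the DRC when $d<\sqrt{D/2}$, with probability tending to one as the sampling density grows. This leaves three questions. How large can the subspace really be? Do the two algorithms have the same limit? Does denser sampling always help? We answer the first up to constants and show that the other two have negative answers.

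### A. Problem formulation

Let $\mathcal A=\mathcal A_0\cup\mathcal A_c$ be a dictionary of unit vectors in $\mathbb R^D$. The *inliers* $\mathcal A_0$ span a subspace $\mathcal S_0$ of dimension $d$, and the *outliers* $\mathcal A_c$ lie outside it. An algorithm achieves *universal recovery* if, for every $b\in\mathcal S_0$, each of its possible outputs is subspace-sparse. As in [1], OMP runs until its residual is zero. We say that OMP has *exact selection* if it never selects an outlier for any $b\in\mathcal S_0$.

In the *uniform model* of [1], all atoms are independent. There are $s$ inliers, uniform on the unit sphere of $\mathcal S_0$, and $m$ outliers, uniform on the unit sphere of $\mathbb R^D$. Throughout,
$$\ell=\log s,\qquad L=\log m .$$

### B. Results and contributions

Define
$$d_{\rm BP}=\frac{D\ell}{L},\qquad d_{\rm SEL}=\min\{d_{\rm BP},\sqrt{D\ell}\},$$
$$d_{\rm OMP}=\min\Big\{d_{\rm BP},\ \max\Big\{\sqrt{D\ell},\ D\sqrt{\frac{\log(2+\ell^2/L)}{L}}\Big\}\Big\}.\tag{1}$$
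Theorem 1 shows that these are, up to constants, the critical dimensions for universal recovery by BP, exact selection, and universal recovery by OMP.

The first two thresholds follow from standard tools. Our contribution is the last term of (1), which we establish from both sides. Theorem 3 constructs a signal that forces many wrong selections, and follows OMP to its last iteration to show that it never recovers. Theorem 2 shows that below the same threshold no such signal exists. Its proof remains valid when the angle between $\mathcal S_0$ and the span of the selected outliers tends to zero, as is necessary to reach the threshold.

### C. Applications

Section V deduces the re-entrant dependence on the sampling density. It also extends the guarantee of [1] for sparse representation based classification.

## II. Background

We write $|x|$ for the Euclidean norm and $\hat x=x/|x|$. For a subspace $E$, $P_E$ is the orthogonal projection and $Q_E=I-P_E$. We abbreviate $P=P_{\mathcal S_0}$, and $\angle(E,\mathcal S_0)$ is the smallest principal angle. The *correlation* of nonzero vectors $a,v$ is $|\langle\hat a,\hat v\rangle|$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $D$ is assumed larger than an absolute constant.

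### A. Algorithms

BP minimizes $\|x\|_1$ subject to $Ax=b$. Denote the optimal value by $p(\mathcal A,b)$. BP achieves universal recovery if and only if
$$p(\mathcal A_0,b)<p(\mathcal A_c,b)\quad\text{for all nonzero }b\in\mathcal S_0;\tag{2}$$
see [4] and [1, Theorem 3].

OMP maintains the span $X$ of the atoms selected so far, initially $\{0\}$. While the residual $Q_Xb$ is nonzero, it selects an atom of largest correlation with that residual. The selected atoms are linearly independent, and the output is the unique expansion of $b$ in them.

### B. Estimates on the sphere

Let $q$ be uniform on the unit sphere of a subspace $F$ of dimension $n\ge2$. Let $x$ be a unit vector, $E$ a subspace of dimension $p$, and $0\le t\le1$. Then
$$\Pr(|\langle q,x\rangle|\ge t)\le(1-t^2)^{(n-1)/2}\le e^{-(n-1)t^2/2},\tag{3}$$
$$\Pr(|P_Eq|\ge t)\le5^pe^{-(n-1)t^2/8},\tag{4}$$
$$\Pr(|P_Eq|\le t\sqrt{p/n})\le(2t)^p\quad\text{if }E\subseteq F,\tag{5}$$
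$$\Pr(|\langle q,x\rangle|\ge t)\ge\frac{(1-t^2)^{(n-1)/2}}{3\sqrt n}\quad\text{if }x\in F.\tag{6}$$

For (3) one may assume $x\in F$. The density of $u=1-\langle q,x\rangle^2$ is then $u^{(n-3)/2}$ times an increasing function, which gives the bound. The unit sphere in dimension $p$ has an $\eta$-net of size at most $(1+2/\eta)^p$, so (3) implies (4). Inequality (5) follows from [16, Lemma 2.2], and (6) from [1, Lemma 6].

We also use Gaussian concentration, the standard bounds for extreme singular values of Gaussian matrices, and the Hanson–Wright inequality [17], [18].

### C. Geometric characterization of the dictionary

Let $\gamma_0$ be the covering radius of $\pm\mathcal A_0$, so that
$$\cos\gamma_0=\min_{y\in\mathcal S_0,\,|y|=1}\ \max_{a\in\mathcal A_0}|\langle a,y\rangle|.$$
By duality, $p(\mathcal A_0,b)\le|b|/\cos\gamma_0$ on $\mathcal S_0$. The following rough estimate is proved in Appendix A. Much finer asymptotics are known [19].

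**Lemma 1.** *Take $N\ge D^3/2$ independent uniform unit vectors in $\mathbb R^n$, where $2\le n\le D$. With probability at least $1-e^{-D}$, the covering radius $\gamma$ of these vectors and their negatives satisfies*
$$\sin\gamma\le N^{-1/(4n)},\qquad \cos^2\gamma\ge\tfrac14\min\{1,(\log N)/n\}.$$

## III. Subspace-Sparse Recovery: Deterministic Results

### A. Wrong selections and wrong outputs

The PRC is the condition $\gamma_0<\min_{a\in\mathcal A_c}\angle(\mathbb Ra,\mathcal S_0)$. It implies the DRC, which implies exact selection [1]. The condition in [1, Theorem 6] characterizes exact selection, but it is not necessary for a subspace-sparse output.

For example, take the inliers $e_1,e_2\in\mathbb R^3$ and the outlier $(2,2,1)/3$. On $b=e_1+e_2$, OMP first selects the outlier. Yet the dictionary is a basis, so every output is subspace-sparse. This distinction is known in classical sparse recovery [6], [7].

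**Lemma 2.** *If the outliers selected for $b\in\mathcal S_0$ span a subspace $W$ with $W\cap\mathcal S_0=\{0\}$, then the output is subspace-sparse.*

*Proof.* The outliers' total contribution to $b$ lies in $W\cap\mathcal S_0$, and the selected atoms are independent. ∎

### B. A formula for the residual

Suppose $W\cap\mathcal S_0=\{0\}$. Define $B_W:\mathcal S_0^\perp\to\mathcal S_0$ by $B_W(w-Pw)=Pw$ for $w\in W$, and let it vanish on the orthogonal complement of $(I-P)W$. For $y\in\mathcal S_0$, put
$$\Lambda_Wy=y-B_W^\top y.$$
This is the unique vector in $(\mathcal S_0+W)\cap W^\perp$ whose projection on $\mathcal S_0$ is $y$. For $W\ne\{0\}$ we have $\|\Lambda_W\|=1/\sin\angle(W,\mathcal S_0)$.

**Lemma 3.** *Suppose OMP, applied to $b\in\mathcal S_0$, has selected inliers spanning $U$ and outliers spanning $W$, with $W\cap\mathcal S_0=\{0\}$. Put $V=\mathcal S_0\cap U^\perp$ and $M=P_V\Lambda_W^\top\Lambda_W|_V$. Then $I\preceq M\preceq\|\Lambda_W\|^2I$, and the residual is*
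$$v=\Lambda_Wy,\qquad y=M^{-1}P_Vb.$$
*If the next selection is an outlier $a$, and $q=\widehat{Q_Wa}$, then*
$$|\langle q,\Lambda_W\hat y\rangle|\ge\cos\gamma_0 .$$

*Proof.* The bounds on $M$ follow from $\Lambda_W^\top\Lambda_W=I+B_WB_W^\top$. The residual lies in $\mathcal S_0+W$ and is orthogonal to $U+W$. Hence $v=\Lambda_Wy$ with $y=Pv\in V$.

For $y'\in V$, the vector $\Lambda_Wy'$ is also orthogonal to $U+W$. Therefore $\langle\Lambda_Wy',v\rangle=\langle\Lambda_Wy',b\rangle=\langle y',b\rangle$, which says $My=P_Vb$. Finally, the selection rule gives
$$|\langle q,v\rangle|\ge|\langle a,v\rangle|\ge\max_{a'\in\mathcal A_0}|\langle a',y\rangle|\ge|y|\cos\gamma_0.\qquad∎$$

### C. Steering the algorithm

Runs of OMP can be concatenated by placing signals at separated scales. This device appears in Soussen, Gribonval, Idier and Herzet [9].

**Lemma 4.** *Let $\{0\}=X_0\subset\dots\subset X_N$ and $b_t\in X_t$. Suppose that OMP on $b_t$, started from the selected span $X_{t-1}$, reaches $X_t$ without ties. Then, for any $u$ and all small $\tau>0$, OMP on*
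$$b=\sum_{t=1}^N\tau^tb_t+\tau^{N+1}u$$
*makes the selections of these runs in order, and reaches $X_N$ with residual $\tau^{N+1}Q_{X_N}u$.*

*Proof.* If $X\supseteq X_{t-1}$, then $Q_Xb=\tau^t(Q_Xb_t+O(\tau))$. The finitely many strict inequalities that determine the selections therefore persist. ∎

The next lemma turns a small angle into a residual that is nearly orthogonal to every inlier.

**Lemma 5.** *Let $U\subset\mathcal S_0$, $W\cap\mathcal S_0=\{0\}$ and $f\in\mathcal S_0\setminus U$. There is $u\in\mathcal S_0\setminus U$ such that $v=Q_{U+W}u$ is nonzero and*
$$|P\hat v|\le\frac{\operatorname{dist}(f,W)}{\operatorname{dist}(f,U)}.$$

*Proof.* Let $V=\mathcal S_0\cap U^\perp$. The operator $P_VQ_{U+W}|_V$ is positive definite. Let $u$ be a unit eigenvector for its smallest eigenvalue $\lambda$. Then $|v|^2=\lambda$ and $Pv=P_Vv=\lambda u$, so $|P\hat v|^2=\lambda$. Testing the Rayleigh quotient on $P_Vf$ gives the bound. ∎

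## IV. Subspace-Sparse Recovery: Randomized Results

### A. Main result

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. In the uniform model with $D^3\le s\le m$ and $2\le d\le D/2$, these statements hold with probability at least $1-CD^{-1/4}$.*

1. *OMP achieves universal recovery if $d\le c\,d_{\rm OMP}$, and does not if $d\ge C\,d_{\rm OMP}$.*
2. *BP achieves universal recovery if $d\le c\,d_{\rm BP}$, and does not if $d\ge C\,d_{\rm BP}$.*
3. *The PRC, the DRC and exact selection all hold if $d\le c\,d_{\rm SEL}$, and all fail if $d\ge C\,d_{\rm SEL}$.*
4. *If $C\sqrt{D\ell}\le d\le c\,d_{\rm OMP}$, the maximum over $b\in\mathcal S_0$ of the number of outliers selected by OMP lies between $cd^2/D$ and $Cd^2/D$.*

Almost surely, any $D-d$ outliers span a subspace meeting $\mathcal S_0$ trivially. By Lemma 2, a failing run therefore selects more than $D-d$ outliers. So OMP has three phases, in which the worst-case number of wrong selections is zero, of order $d^2/D$, and greater than $D-d$.

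### B. Geometric interpretation

Here is an informal explanation of (1) when $\ell\le d$. The best inlier has correlation about $\sqrt{\ell/d}$ with any vector in $\mathcal S_0$. A given outlier beats it with probability about $e^{-D\ell/d}$. By choosing the signal, an adversary chooses among about $e^{d\ell}$ sequences of selected inliers. This freedom pays for about $d^2/D$ wrong selections.

Each of those outliers can be chosen among $e^L$ candidates. It can therefore multiply the distance from a fixed direction of $\mathcal S_0$ to the selected span by about $e^{-L/D}$. By Lemma 5, the adversary eventually obtains a residual with
$$|P\hat v|^2\approx\exp(-d^2L/D^2).$$
Inliers now offer correlation about $|P\hat v|\sqrt{\ell/d}$, while outliers always offer about $\sqrt{L/D}$. The outliers take over when
$$\frac{d^2L}{D^2}\gtrsim\log\frac{D\ell}{dL},$$
which gives the last term of (1). Denser sampling leaves the number of possible wrong selections unchanged but makes each more harmful. This continues until $\ell\approx d^2/D$, when even the first wrong selection becomes impossible.

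### C. Roadmap of proof

The positive half holds in a more general model. Call a random set *rotation invariant* if its law is unchanged when one orthogonal map is applied to all its elements.

**Theorem 2.** *Let $s,m\ge D$. Let $\mathcal A_0$ be a fixed set of at most $s$ inliers with $\cos\gamma_0\ge r$, and let $\mathcal A_c$ be a rotation invariant set of at most $m$ unit vectors. Put $K=Dr^2/L$, and suppose*
$$d\le cD,\qquad K\ge C,\qquad d\ell\le cDK\log K.$$
*With probability at least $1-4/m$, every run of OMP on every $b\in\mathcal S_0$ selects at most $Cd\ell/(Dr^2)$ outliers and has a subspace-sparse output.*

Appendix B proves this by counting the possible runs. The operator $\Lambda_W$ can have large norm, but only in a few directions. These directions do not depend on the signal, so they can be handled by a separate and much smaller count.

**Theorem 3.** *There is an absolute constant $C_*$ with the following property. In the uniform model, suppose*
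$$D^3\le s\le m,\qquad d\le\min\{D/2,16d_{\rm BP}\},\qquad d^2\ge C_*D\ell .$$
*With probability at least $1-CD^{-1/4}$:*

*(a) some $b\in\mathcal S_0$ makes OMP select at least $cd^2/D$ outliers;*

*(b) if also $d^2L\ge C_*D^2\log(2+\ell^2/L)$, then the output for some $b\in\mathcal S_0$ is not subspace-sparse.*

Appendix C plants slightly biased atoms in the dictionary, changing its law by at most $D^{-1/4}$ in total variation, and makes OMP select all of them. The failing run has no ties. Appendix D assembles Theorem 1.

## V. Applications

### A. The effect of the sampling density

Fix $m/s\ge1$, which is the scaling considered in [1]. For large $D$ and $s\ge D^3$ we have $\ell\le L\le2\ell$, so
$$d_{\rm BP}\asymp D,\qquad d_{\rm OMP}\asymp\min\Big\{D,\ \sqrt{D\ell}+D\sqrt{\frac{\log\ell}{\ell}}\Big\}.\tag{7}$$
The algorithms already separate at $s=D^3$, where $d_{\rm OMP}\asymp D\sqrt{\log\log D/\log D}$. The gap is greatest at $\ell\asymp\sqrt{D\log D}$, where $d_{\rm OMP}\asymp D^{3/4}(\log D)^{1/4}$. Substituting powers of $D$ in (7) gives the following.

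**Corollary 1.** *Fix $m/s\ge1$, $\alpha\in(3/4,1)$ and $\beta>0$. Let $d=\lfloor D^\alpha\rfloor$, $\log s\asymp D^\beta$ and $D\to\infty$. With probability tending to one, BP achieves universal recovery, and OMP*

- *achieves it if $\beta<2-2\alpha$;*
- *does not achieve it if $2-2\alpha<\beta<2\alpha-1$;*
- *achieves it if $\beta>2\alpha-1$.*

### B. Sparse classification

**Corollary 2.** *Take $n$ independent uniformly random subspaces of dimension $d$, where $2\le n\le e^{D/2}$. Sample $s\ge D^3$ independent uniform unit vectors from each, and put $m=(n-1)s$. If $2\le d\le c\,d_{\rm OMP}$, then with probability at least $1-CD^{-3}$, OMP represents every signal in the union using only atoms of its own class.*

*Proof.* Fix one class. The other atoms are independent of it and rotation invariant. The positive results for OMP in Appendix D use only these properties, and fail with probability at most $e^{-D}+4/m$. Sum over the classes. ∎

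If also $n\le s$, the condition $d\le cD^{3/4}(\log D)^{1/4}$ suffices for every such $s$. The corresponding result of [1] requires $d<\sqrt{D/2}$.

## VI. Related Works and Future Directions

### A. Related works and comparison

The closest works are [1] and its sequel by Robinson, Vidal and You [2]. Their universal guarantees for OMP pass through exact selection, as does Tropp's exact recovery condition [5]. Part 3 of Theorem 1 marks the limit of that approach. The guarantees in [12]–[14] concern the representations of the data points in a clustering problem. They do not cover signals chosen after seeing the outliers.

Zhang [7] proved that OMP with extra iterations recovers all sparse vectors under the restricted isometry property; see also [8]. In that setting OMP and BP need the same order of measurements. Here any $d+1$ inliers are dependent, and Theorem 1 shows that the analogous conclusion is false. Rauhut [11] showed that, for a random matrix with too few rows, some sparse signal causes a wrong first selection. Theorem 3 must additionally exclude all later recovery.

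Several tools are borrowed. Comparing OMP with a run that is independent of the competing atoms is due to Tropp and Gilbert [10]. Transferring conclusions from a planted model is a standard method for random structures; see, for example, [20]. The positive result for BP is a direct application of Gordon's escape theorem [15].

### B. Future directions

We have not determined the constant in the new transition. Theorem 1 also leaves out $s<D^3$, $m<s$ and $d>D/2$. Finally, our bad signals have components at widely separated scales, and failure refers to the exact support. Whether a similar transition occurs for approximate subspace-sparsity is a separate question.

## VII. Conclusion

The geometric conditions of [1] apply equally to BP and OMP, but the two algorithms have different limits. OMP tolerates wrong selections until their span comes too close to the subspace. Denser dictionaries let this happen sooner, until they become dense enough to prevent wrong selections altogether. The balance between these effects gives the critical dimension (1).

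## Appendix A: Proof of Lemma 1

Put $\sigma=N^{-1/(3(n-1))}$ and take a $(\sigma/D)$-net of the sphere of size at most $(3D/\sigma)^n\le(3D)^DN$. By (6), a given net point is farther than $\sigma$ from all the sampled lines with probability at most
$$\exp\big(-N^{2/3}/(3\sqrt D)\big)\le e^{-\sqrt N/4}.$$
The union of these events has probability at most $e^{-D}$. Outside it, $\sin\gamma\le\sigma(1+1/D)\le N^{-1/(4n)}$. The second claim follows from $1-e^{-x/2}\ge\frac14\min\{1,x\}$. ∎

## Appendix B: Proof of Theorem 2

Apply an independent Haar orthogonal map to $\mathcal A_c$ and condition on the original set. We may thus assume that $\mathcal A_c$ is a Haar image of a fixed indexed set.

### A. Spans of outliers

**Lemma 6.** *Let $d\le D/100$, $1\le j\le D/100$ and $\kappa=jL/D$. Put $R=7e^{4\kappa}$ and $p=\lceil32\kappa\rceil$. With probability at least $1-2/m$, every span $W$ of at most $j$ outliers is* regular, *meaning that $W\cap\mathcal S_0=\{0\}$, $\|\Lambda_W\|\le R$, and fewer than $p$ singular values of $B_W$ exceed $1$.*

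*Proof.* There are at most $m^j$ nonzero spans to consider. Each is uniformly distributed among subspaces of some dimension $j'\le j$.

Put $\eta=1/R$. If $\sin\angle(W,\mathcal S_0)\le\eta$, some point of an $\eta$-net of the sphere of $\mathcal S_0$ is within $2\eta$ of $W$. By (5), this has probability at most
$$(3/\eta)^d(6\eta)^{D-j'}\le18^d(6\eta)^{D/2}\le(7\eta)^{D/2}=m^{-2j}.$$

Next, realize $W$ as the range of a standard Gaussian $D\times j'$ matrix, with blocks $G$ and $H$ along $\mathcal S_0$ and $\mathcal S_0^\perp$. If $p$ singular values of $B_W$ exceed $1$, then $p\le j'$ and
$$\Phi:=\max_{Y\in\mathbb R^{j'\times p},\ Y^\top Y=I}\big(\|GY\|_F-\|HY\|_F\big)\ge0 .$$
The function $\Phi$ is $\sqrt2$-Lipschitz, and
$$\mathbb E\Phi\le\sqrt p\,\big(\sqrt d+2\sqrt j-\sqrt{D-d}\big)\le-\tfrac12\sqrt{pD}.$$
Thus $\Pr(\Phi\ge0)\le e^{-pD/16}\le m^{-2j}$. A union bound finishes the proof. ∎

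### B. A net for all scales of a signal

**Lemma 7.** *Let $e_1,\dots,e_d$ be an orthonormal basis of $\mathcal S_0$, let $V_i=\operatorname{span}(e_{i+1},\dots,e_d)$, and let $0<\eta\le1$. There is a set of at most $(5d/\eta)^d$ tuples of unit vectors $z_i\in V_i$, $0\le i<d$, with the following property. For every $b\in\mathcal S_0$, one tuple satisfies $|z_i-\widehat{P_{V_i}b}|\le\eta$ for all $i$ with $P_{V_i}b\ne0$.*

*Proof.* Consider the tuples given by
$$z_{d-1}=\pm e_d,\qquad z_{i-1}=\cos\phi_i\,e_i+\sin\phi_i\,z_i,\qquad\phi_i\in[0,\pi].$$
For each $b$, some choice of sign and angles gives $z_i=\widehat{P_{V_i}b}$ whenever this is defined. Round the angles to a grid of spacing $\eta/d$. Each step of the recursion adds at most $\eta/d$ to the error. The number of rounded tuples is at most $2(1+\pi d/\eta)^{d-1}$. ∎

### C. Counting runs

Put $j=\lceil C_1d\ell/(Dr^2)\rceil$, with $C_1$ fixed below. Then
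$$\kappa=\frac{jL}D\le\frac{C_1d\ell}{DK}+\frac1K\le\frac{\log K}{100},$$
provided the constants in the theorem are chosen after $C_1$. Since $K\le D\le m$, this gives
$$j\le D/100,\qquad R\le7K^{1/4},\qquad p\le L.$$
Also $r^2\ge1/D$. Set $\eta=r/(8R^3)$.

Suppose that the conclusion of Lemma 6 holds and that some run selects at least $j$ outliers. Let $a_1,\dots,a_j$ be the first ones, $W_t=\operatorname{span}(a_1,\dots,a_t)$, and $q_t=\widehat{Q_{W_{t-1}}a_t}$. Assign to the run a *code* consisting of:

- the selected inliers in order, completed to an ordered basis of $\mathcal S_0$ made of inliers;
- the numbers $0\le i_1\le\dots\le i_j<d$ of inliers selected before each $a_t$;
- a tuple $(z_i)$ approximating $b$ as in Lemma 7, for the Gram–Schmidt orthonormalization of that basis.

All codes belong to a deterministic set of size at most
$$s^d\,2^{d+j}(5d/\eta)^d\le2^je^{C_2d\ell},$$
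where $C_2$ does not depend on $C_1$. Fix $C_1=80C_2$.

Let $M_t$ be the operator of Lemma 3 for $V_{i_t}$ and $W_{t-1}$, and put $\tilde y_t=\widehat{M_t^{-1}z_{i_t}}$. We have $I\preceq M_t\preceq R^2I$, and $|\hat x-\hat x'|\le2|x-x'|/|x|$ for any nonzero $x,x'$. So $\tilde y_t$ is within $2R^2\eta$ of the vector $\hat y$ in Lemma 3. Hence
$$|\langle q_t,\Lambda_{W_{t-1}}\tilde y_t\rangle|\ge r-2R^3\eta=3r/4 .$$

Let $E_t\subseteq\mathcal S_0^\perp$ be the span of the right singular vectors of $B_{W_{t-1}}$ with singular value greater than $1$. The component of $\Lambda_{W_{t-1}}\tilde y_t$ in $E_t$ has norm at most $R$. Its remaining component $x_t$ has norm at most $\sqrt2$. For each $t$, therefore, one of these events occurs:
$$\mathcal E_t:\ |\langle q_t,x_t\rangle|\ge\frac r2,\qquad\qquad\mathcal F_t:\ |P_{E_t}q_t|\ge\frac r{4R}.$$
We include regularity of $W_{t-1}$ in the definition of both.

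Now fix a code and an ordered list of indices of $j$ linearly independent outliers. The events are defined without reference to any run. Given $q_1,\dots,q_{t-1}$, both $x_t$ and $E_t$ are determined, while $q_t$ is uniform on the sphere of $W_{t-1}^\perp$. By (3) and (4), for large $K$,
$$\Pr(\mathcal E_t\mid q_1,\dots,q_{t-1})\le e^{-Dr^2/20},$$
$$\Pr(\mathcal F_t\mid q_1,\dots,q_{t-1})\le5^pe^{-cDr^2/R^2}\le5^Le^{-c\sqrt KL}\le m^{-6}.$$

One of the two kinds of event occurs for at least $j/2$ indices. The events $\mathcal F_t$ do not depend on the code. A union bound over lists and index sets therefore bounds their contribution by $m^j2^jm^{-3j}\le1/m$. For the events $\mathcal E_t$ we also sum over codes, obtaining
$$m^j4^j\exp\big(C_2d\ell-jDr^2/40\big)\le\exp(2jL-jKL/80)\le1/m .$$
With probability at least $1-4/m$, every run thus selects fewer than $j$ outliers, and their span is regular. Lemma 2 completes the proof. ∎

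## Appendix C: Proof of Theorem 3

Generate the inliers and outliers by normalizing samples from $N(0,P/d)$ and $N(0,I/D)$, respectively. Both conclusions of the theorem are properties of the two unordered samples.

### A. Planting

**Lemma 8.** *Consider two independent i.i.d. samples of sizes $s\le m$. Replace $p\le s/2$ specified members by points generated sequentially and independently of the remaining members. Suppose each new point, conditionally on the earlier ones, has a density $\varphi$ relative to its original law $\pi$ with $\int\varphi^2d\pi\le N^{1/6}$, where $N$ is the size of its sample. Then the joint law of the unordered samples changes by at most $ps^{-5/12}$ in total variation.*

*Proof.* Condition on the first $p-1$ new points. Shuffle the last one with the ordinary members of its sample, giving $N'\ge N/2$ points. Their density relative to $\pi^{\otimes N'}$ is $\frac1{N'}\sum_i\varphi(x_i)$, which has variance at most $2N^{-5/6}$. By Cauchy–Schwarz, replacing the last new point by an ordinary one costs at most $N^{-5/12}$ in total variation. Repeat $p$ times. ∎

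### B. The planted dictionary

Let $\epsilon>0$ be a sufficiently small absolute constant and put $C_*=\epsilon^{-4}$. In the estimates below, $c$ and $C$ do not depend on $\epsilon$. Define
$$k=\Big\lceil\frac{\epsilon d}\ell\Big\rceil,\quad n=\Big\lceil\frac{\epsilon^3d^2}{D\ell}\Big\rceil,\quad T=\Big\lfloor\frac d{4k}\Big\rfloor,\quad\nu^2=\frac\ell{6d},\quad\mu^2=\frac L{6D}.$$
The hypotheses give $k\ge\epsilon^{-3}$ and $n\ge\epsilon^{-1}$, and each rounding changes its argument by a factor at most two. Using $dL\le16D\ell$ and $d\le D/2$, we obtain
$$k\le\frac{2\epsilon d}\ell,\qquad n\le\frac{\epsilon^3d}\ell\le\epsilon^2k,\qquad n\mu^2\le\frac{6\epsilon^3d}D,\tag{8}$$
$$T\le\epsilon^3d,\qquad\frac{\epsilon^2d^2}{16D}\le Tn\le\frac{\epsilon^2d}4,\qquad d\ge\max\{L,\sqrt D\}.\tag{9}$$

Fix a unit vector $f\in\mathcal S_0$, and let $P_1$ be the projection on $\mathcal S_0\cap f^\perp$. All primed vectors below are independent, with $g'\sim N(0,P/d)$ and $h'\sim N(0,I/D)$.

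At stage $t=1,\dots,T$, let $W_{t-1}$ be the span of the outliers planted earlier, and put $w_t=\widehat{Q_{W_{t-1}}f}$. Plant $n$ outliers and then $k$ inliers:
$$h_{t,j}=h'_{t,j}+\mu w_t,\qquad z_t=P_1\sum_{j=1}^nh'_{t,j},\qquad g_{t,i}=g'_{t,i}+\nu\hat z_t .$$
The signal of this stage is $b_t=\sum_ig_{t,i}$.

At each further stage $t=T+1,\dots,T'$, plant a single inlier $g'_t$ and put $b_t=g'_t$. Stop when $d-\lceil\epsilon d\rceil$ inliers have been planted in total. Complete both samples with independent *ordinary* atoms.

Let $X_t$ be the span of all atoms planted through stage $t$. Then
$$\dim X_T\le d/3,\qquad\dim X_{T'}\le(1-\epsilon/2)d .$$
The conditional densities of the shifted inliers and outliers have second moments $e^{d\nu^2}=s^{1/6}$ and $e^{D\mu^2}=m^{1/6}$. By Lemma 8, the planted dictionary is within $ds^{-5/12}\le D^{-1/4}$ of the uniform model. It suffices to analyze the planted dictionary.

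We use $O(D^2)$ estimates below, each failing with probability at most $D^{-4}$. We call such estimates *likely* and conclude on their intersection.

### C. Estimates for one stage

Fix $t\le T$, condition on the earlier stages, and drop the index $t$. Put $X=X_{t-1}$, $H=[h_1,\dots,h_n]$, $G=[g_1,\dots,g_k]$ and $Y=X+\operatorname{range}H$. Gaussian concentration and (8) show that, likely, all planted vectors have norms in $[1/2,2]$ and
$$|b|\le3\sqrt k,\qquad|z|\le2\sqrt{nd/D},\qquad|z-P_1h_j'|\le2\sqrt{nd/D}.\tag{10}$$

*Conditioning.* Likely,
$$\sigma_{\min}(Q_XH)\ge\tfrac12,\qquad\sigma_{\min}(Q_YG)\ge\tfrac12.\tag{11}$$
For the first bound, project further onto $(X+\mathbb Rw)^\perp$, which has dimension at least $0.8D$. For the second, condition on $H$ and project onto $\mathcal S_0\cap(Y+\mathbb Rz)^\perp$, which has dimension at least $2d/3-1$. These projections remove the shifts. They leave centered Gaussian matrices with entry variances $1/D$ and $1/d$, each with at most $\epsilon d$ columns.

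*Regression coefficients.* Write $Q_Xb=Q_XH\omega+Q_Yb$. We claim that, likely,
$$\omega_j\ge c\epsilon^{-1/2}\quad\text{for all }j.\tag{12}$$
Let $Q_j$ project orthogonally to $X$ and to all $h_{j'}$ with $j'\ne j$. Then $\omega_j=\langle b,Q_jh_j\rangle/|Q_jh_j|^2$, and the denominator is at most $4$. Expand
$$\langle z,Q_jh_j\rangle=\langle P_1h'_j,Q_jh'_j\rangle+\langle z-P_1h'_j,Q_jh'_j\rangle+\mu\langle z,Q_jw\rangle .$$
The vector $h_j'$ is independent of $Q_j$ and of $z-P_1h_j'$.

The matrix $P_1Q_j$ has trace at least $2d/3-1$, Frobenius norm at most $\sqrt d$, and operator norm at most $1$. By Hanson–Wright, the first term is likely at least $d/(2D)$. The second is conditionally Gaussian, and likely has magnitude at most $C\sqrt{nd\log D}/D$. The third has magnitude at most $2\sqrt{n\mu^2d/D}$. By (8), these last two bounds are at most $C\epsilon^{3/2}d/D$. Hence $\langle z,Q_jh_j\rangle\ge d/(4D)$.

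The $g_i'$ are independent of $H$, so likely
$$\langle b,Q_jh_j\rangle\ge\frac{k\nu}{|z|}\cdot\frac d{4D}-C\sqrt{\frac{k\log D}d}\ge\frac k8\sqrt{\frac\ell{6nD}}-C\sqrt\epsilon\ge c\epsilon^{-1/2}.$$
This proves (12).

*Progress towards $f$.* Let $h=\sum_jh_j$. Likely $|h|\le3\sqrt n$ and $\langle h,w\rangle\ge n\mu/2$; the latter fails with probability at most $e^{-nL/48}$. Subtracting the best multiple of $h$ from $Q_{W_{t-1}}f$ gives
$$\operatorname{dist}(f,W_t)^2\le(1-n\mu^2/36)\operatorname{dist}(f,W_{t-1})^2.\tag{13}$$

### D. OMP selects every planted atom

Define the *reference run* of stage $t\le T$ as follows. Start from the span $X$ with the signal $b$ of that stage. Apply the OMP rule among the stage's outliers until all are selected, then among its inliers until all are selected. We show that each selected atom has correlation at least
$$\theta=\frac1{4\sqrt k}\ge c\sqrt{\frac\ell{\epsilon d}}$$
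with the residual, and strictly beats every other atom in the dictionary.

*While outliers remain.* Let $J$ index the unselected outliers of the stage. Let $\tilde H$ be the projection of $H_J$ orthogonally to the selected span. By (11), $\sigma_{\min}(\tilde H)\ge1/2$. The residual is $v=\tilde H\omega_J+Q_Yb$, so
$$\|H_J^\top v\|_\infty\ge\frac{|\tilde H^\top\tilde H\omega_J|}{\sqrt{|J|}}\ge\tfrac14\min_j\omega_j\ge c\epsilon^{-1/2}.$$
Since $|v|\le3\sqrt k$, the best outlier has correlation at least $\theta$.

To bound the stage's inliers, write $g_i=b/k+(g_i'-\bar g')$, where $\bar g'$ is the average of the $g_i'$. The second term is centered Gaussian with covariance at most $P/d$. It is independent of $(H,b)$, and hence of $v$. Therefore, likely,
$$|\langle g_i,v\rangle|\le9+C\sqrt{k\log D/d}\le C.$$
For small $\epsilon$ the best outlier beats these inliers, also after normalization.

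*While inliers remain.* By (11), the residual $v$ is a nonzero vector in the range of $Q_YG$, and $|G^\top v|\ge|v|/2$. So some unselected inlier has correlation at least $\theta$.

*Stages after $T$.* The reference run selects the single atom $g_t'$. Its correlation with the residual is $|Q_{X_{t-1}}\hat g_t'|$. Since $\dim(\mathcal S_0\cap X_{t-1}^\perp)\ge\epsilon d/2$, inequality (5) shows that this is likely at least $\frac14\sqrt{\epsilon/2}\ge\theta$.

*All other atoms.* Atoms from earlier stages have correlation zero. Each reference residual is independent of the ordinary atoms and of the primed vectors of later stages. By (3), Gaussian tails and a union bound, all ordinary and later planted atoms likely have correlation at most
$$C\big(\sqrt{\ell/d}+\sqrt{L/D}+\nu+\mu\big)\le C\sqrt{\ell/d}<\theta .$$

*Ties.* Fix a possible selected set, and two unselected vectors $x,x'$ of the same stage and type. The residual $v$ depends on them only through $\sigma=x+x'$, which is almost surely nonzero. Given this sum and the stage's other primed vectors, $x$ has a density on its ambient space, $\mathcal S_0$ or $\mathbb R^D$. If $v$ is orthogonal to that space, neither vector can be selected. Otherwise a tie requires
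$$\langle x,v\rangle^2|\sigma-x|^2=\langle\sigma-x,v\rangle^2|x|^2 .$$
This is a nontrivial polynomial equation: as $x\to0$, the correlation of $\sigma-x$ has a limit, while that of $x$ depends on its direction. Ties therefore have probability zero.

Each reference run is thus a run of OMP on the full dictionary, without ties. By Lemma 4, a single signal in $\mathcal S_0$ makes OMP select all planted atoms. With (9), this proves (a).

### E. OMP never recovers

Let $U$ and $W$ be the spans of the planted inliers and outliers. Almost surely $W\cap\mathcal S_0=\{0\}$, and $V=\mathcal S_0\cap U^\perp$ has dimension $\lceil\epsilon d\rceil$. By (9) and (13),
$$\operatorname{dist}(f,W)^2\le\exp(-c\epsilon^2d^2L/D^2).$$

Let $Z=\operatorname{span}(z_1,\dots,z_T)$. It is orthogonal to $f$ and independent of all the $g'$. Given $Z$, the vectors in $\mathcal S_0$ orthogonal to $Z$ and to all the $g'$ form a uniformly random subspace of $\mathcal S_0\cap Z^\perp$. This subspace is orthogonal to $U$ and has dimension at least $\epsilon d-T\ge\epsilon d/2$. By (5), likely $\operatorname{dist}(f,U)^2\ge c\epsilon$.

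Choose $u$ by Lemma 5, as a function of the planted atoms, and put $v_0=Q_{U+W}u$. Under the hypothesis of (b), for small $\epsilon$,
$$|P\hat v_0|^2\le\frac C\epsilon\Big(2+\frac{\ell^2}L\Big)^{-c/\epsilon^2}\le\frac\epsilon{2+\ell^2/L}\le\frac{\epsilon\sqrt L}\ell\le\frac{\epsilon dL}{D\ell}.\tag{14}$$
The last step uses $d\ge D/\sqrt L$. Let $b$ now be the signal of Lemma 4 with this $u$. Then $b\in\mathcal S_0\setminus U$, and OMP reaches $U+W$ with a residual proportional to $v_0$.

Consider the continuation from this state that uses only ordinary outliers. It has at most $D$ nonzero residuals $v_0,v_1,\dots$, and almost surely no ties. Put $F=(U+W+\mathbb Rv_0)^\perp$, which has dimension at least $D/2$, and write
$$\hat v_i=\alpha_i\hat v_0+\xi_i,\qquad\xi_i\in F.$$
Condition on the planted atoms only. The law of the continuation is invariant under orthogonal maps that fix $F^\perp$ pointwise. So the direction of a nonzero $\xi_i$ is uniform in $F$.

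Since $\xi_i\perp U$, inequality (4) shows that likely
$$|P\xi_i|^2=|P_V\xi_i|^2\le C\epsilon d/D .$$
Together with (14) and $\ell\le L$, this gives $|P\hat v_i|^2\le C\epsilon dL/(D\ell)$ for all $i$.

The ordinary inliers are independent of the continuation. By (3), their squared correlations with $v_i$ are likely at most
$$C\frac\ell d|P\hat v_i|^2\le\frac{C\epsilon L}D .$$
There are at least $m/2$ ordinary outliers, and $L\le D$. By Lemma 1, every nonzero vector has squared correlation at least $cL/D$ with one of them. For small $\epsilon$, the continuation is therefore the actual run of OMP.

No further inlier is selected. Since $b\notin U$, the output has a nonzero coefficient on an outlier. This proves (b). ∎

## Appendix D: Proof of Theorem 1

### A. The positive statements

Condition on inliers satisfying Lemma 1. In this subsection the outliers need only be rotation invariant and independent of the inliers.

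*Case 1: $d\le c_0d_{\rm SEL}$, with $c_0$ small.* Let $\psi$ be the smallest angle between an outlier and $\mathcal S_0$. By (4), and by Lemma 6 with $j=1$, with probability at least $1-3/m$,
$$\cos^2\psi\le C(d+L)/D,\qquad\sin\psi\ge e^{-4L/D}/7 .$$
Fix a small constant $c_1$, and then choose $c_0$. We have $d/D\le c_0$ and $(d+L)/D\le2c_0\ell/d$.

If $L/D\le c_1$, the first bound gives $\cos^2\psi<\frac14\min\{1,\ell/d\}\le\cos^2\gamma_0$. If $L/D>c_1$, the second gives $\sin\psi\ge e^{-CL/D}>e^{-\ell/(4d)}\ge\sin\gamma_0$. In both cases the PRC holds. By [1], so do the DRC, exact selection, and universal recovery by both algorithms.

*Case 2: $c_0d_{\rm SEL}<d\le c\,d_{\rm BP}$, with $c$ small compared with $c_0$.* Here $d_{\rm SEL}=\sqrt{D\ell}<d_{\rm BP}$, which implies $L<\sqrt{D\ell}$. Thus $d>c_0\ell$, and Lemma 1 gives
$$\cos^2\gamma_0\ge r^2:=\frac{c_0\ell}{4d},\qquad K:=\frac{Dr^2}L\ge\frac{c_0}{4c}.$$

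For BP, let $\Omega$ be the set of unit vectors in $r^{-1}\operatorname{conv}(\pm\mathcal A_c)$. Its Gaussian width is $w\le r^{-1}\sqrt{2\log(2m)}\le2\sqrt{D/K}$. Gordon's theorem [15], in the form of [17, Theorem 9.21], says that if $w<\sqrt{D-d-1}$, then a uniformly random $d$-dimensional subspace meets a fixed subset of the sphere of width $w$ with probability at most
$$\exp\big(-(\sqrt{D-d-1}-w)^2/2\big).$$
By rotation invariance, $\mathcal S_0$ misses $\Omega$ except with exponentially small probability. Every unit $b\in\mathcal S_0$ then satisfies $p(\mathcal A_c,b)>1/r\ge p(\mathcal A_0,b)$, which is (2).

For OMP, assume also $d\le c\,d_{\rm OMP}$, and put $x=\ell^2/L$. Since $d>c\sqrt{D\ell}$, we have $d^2L\le c^2D^2\log(2+x)$. For $c\le c_0/8$, it follows that
$$K^2\ge4\max\Big\{1,\frac x{\log(2+x)}\Big\}\ge\sqrt{2+x}.$$
Consequently
$$\frac{d\ell}{DK}=\frac{4d^2L}{c_0D^2}\le\frac{16c^2}{c_0}\log K .$$
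For small $c$, Theorem 2 applies. It gives universal recovery and the upper bound $Cd^2/D$ in part 4.

### B. The negative statements

*Case 1: $d>16d_{\rm BP}$.* Fix a unit $b\in\mathcal S_0$ and run OMP using only outliers. Its at most $D$ nonzero residuals are independent of the inliers. By (3), with probability at least $1-D/s$, every angle between one of these residuals and an inlier has sine greater than $e^{-4\ell/d}$.

By Lemma 1, the covering radius $\gamma_c$ of $\pm\mathcal A_c$ satisfies $\sin\gamma_c\le e^{-L/(4D)}<e^{-4\ell/d}$. Hence OMP on the full dictionary selects only outliers. Moreover,
$$p(\mathcal A_0,b)\ge\frac1{\max_{a\in\mathcal A_0}|\langle a,b\rangle|}>\frac1{\cos\gamma_c}\ge p(\mathcal A_c,b),$$
so BP also fails. This proves all the negative statements in this case.

*Case 2: $d\le16d_{\rm BP}$.* Take the constant in Theorem 1 to satisfy $C>16$ and $C^2\ge C_*$.

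If $d\ge Cd_{\rm SEL}$, then $d\ge C\sqrt{D\ell}$. Take $b=Pa$ for the first outlier $a$. By (5), the correlation of $a$ with $b$ is at least $\frac14\sqrt{d/D}$, except with probability $2^{-d}$. By (3), every inlier has correlation at most $\sqrt{8\ell/d}$ with $b$, except with probability $1/s$. So exact selection fails, and with it the DRC and the PRC.

If $d\ge Cd_{\rm OMP}$, then $d^2\ge C^2D\ell$ and $d^2L\ge C^2D^2\log(2+\ell^2/L)$. Theorem 3(b) shows that OMP fails. Finally, Theorem 3(a) gives the lower bound in part 4. ∎
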